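\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Eh}{\widehat{\mathbf{E}}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dkl}{d_{\mathrm{KL}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof That Ising Models Are Robustly Learnable\\ Under Dobrushin's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
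\maketitle

\begin{abstract}
Diakonikolas, Kane, Stewart and Sun showed that a zero-field Ising model on $d$ spins satisfying Dobrushin's condition can be learned in polynomial time from $\widetilde O(d^2/\eps^2)$ samples, an $\eps$-fraction of which are corrupted. The error is $O(\eps\log(1/\eps))$ in both Frobenius norm and total variation distance. We give a short, self-contained proof of this theorem. Our algorithm is a single loop that reweights the data and takes one gradient step. Its analysis needs only upper and lower bounds on the covariance of the products $x_ix_j$, which we prove directly. No inequality for Ising models and no robust mean estimator is used as a black box.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The Ising model describes binary variables that interact in pairs. We consider the problem of recovering the interactions from samples that an adversary has tampered with.

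\begin{definition}[Zero-Field Ising Model]
Let $d\ge2$. A symmetric matrix $\theta\in\R^{d\times d}$ with zero diagonal defines the distribution $P_\theta(x)\propto\exp(\frac12x^T\theta x)$ on $\{\pm1\}^d$.
\end{definition}

\begin{definition}[Corrupted Samples]
An \emph{$\eps$-corrupted} set of samples from $P$ consists of independent draws from an unknown distribution $F$ with $\dtv(F,P)\le\eps$.
\end{definition}

Efficient high-dimensional estimators that tolerate a constant $\eps$ originate in~\cite{DKK16,LRV16}. Diakonikolas, Kane, Stewart and Sun~\cite{DKSS21} gave the first one for weakly dependent Ising models. Their error bound $O(\eps\log(1/\eps))$ was later matched by a statistical query lower bound~\cite{DKS22}. Learning from uncorrupted samples has since been analyzed for wider classes of models~\cite{DKY25}, but we know of no other proof of the robust result.

The proof in~\cite{DKSS21} has many parts. It initializes with one robust mean estimator~\cite{DKK17,SCV18}. It then repeatedly whitens the data, calls a second robust mean estimator~\cite{CDGW19}, and solves a maximum likelihood problem in an inner loop. The tail bounds come from higher-order concentration via logarithmic Sobolev inequalities~\cite{GSS19}. The main technical step, a variance lower bound for quadratic forms, is a decoupling argument on two copies of the model that twice invokes an anti-concentration theorem for linear forms~\cite{DDDK21}.

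\subsection{Our Contributions}

We prove the main theorem of~\cite{DKSS21} without any of these parts. Weak dependence is measured as follows.

\begin{definition}[Dobrushin's Condition]
For $0<\eta<1$, let $\Omega_\eta$ be the set of symmetric $d\times d$ matrices $\theta$ with zero diagonal and $\sum_j|\theta_{ij}|\le1-\eta$ for every $i$. The model $P_\theta$ satisfies \emph{Dobrushin's condition} with constant $\eta$ if $\theta\in\Omega_\eta$.
\end{definition}

\begin{theorem}[{Robust Learning of Ising Models; \cite[Theorem 1.4]{DKSS21}}]\label{thm:main}
Fix $0<\eta<1$. Let $\theta^*\in\Omega_\eta$ and $0<\eps\le1/400$. For some $N=O_\eta(d^2\log d/\eps^2)$, there is a $\poly(N,d)$ time algorithm that takes $\eps$ and an $\eps$-corrupted set of $N$ samples from $P_{\theta^*}$, and outputs $\widehat\theta\in\Omega_\eta$ such that, with probability at least $99/100$,
\[
\|\widehat\theta-\theta^*\|_F=O_\eta(\eps\log(1/\eps))
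\qquad\text{and}\qquad
\dtv(P_{\widehat\theta},P_{\theta^*})\le\|\widehat\theta-\theta^*\|_F/\eta .
\]
\end{theorem}

As in~\cite{DKSS21}, the algorithm is best described for an exponential family. Let $\mathcal X$ be a finite set, let $T:\mathcal X\to[-1,1]^D$, and for $\theta\in\R^D$ let $P_\theta(x)=\exp(\ip{\theta}{T(x)}-A(\theta))$, where $A(\theta)$ normalizes. Write $\mu(\theta)$ and $\Sigma(\theta)$ for the mean and covariance of $T(X)$ when $X\sim P_\theta$.

\begin{condition}\label{cond}
The set $\Omega\subseteq[-1,1]^D$ is closed, convex and contains $0$. There are constants $0<m\le1\le L$ and $\rho>0$ such that, for every $\theta\in\Omega$:
\begin{enumerate}
\item $\Sigma(\theta)\succeq mI$.
\item $\Sigma(\theta+u)\preceq LI$ whenever $\|u\|_2\le\rho$, whether or not $\theta+u\in\Omega$.
\item One can sample from $P_\theta$ up to total variation error $\gamma$ in time $\poly(D,1/\gamma)$.
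\end{enumerate}
Both $T$ and the Euclidean projection $\Pi_\Omega$ onto $\Omega$ are computable in polynomial time.
\end{condition}

\begin{theorem}[Robust Learning from Covariance Bounds]\label{thm:exp}
Assume Condition~\ref{cond}. Let $\theta^*\in\Omega$, $0<\eps\le1/400$ and $N\ge CD\log(2D)/\eps^2$. Given an $\eps$-corrupted set of $N$ samples from $P_{\theta^*}$, Algorithm~1 runs in time $\poly(N,D)$ and outputs $\widehat\theta\in\Omega$ such that $\|\widehat\theta-\theta^*\|_2=O(\eps\log(1/\eps))$ with probability at least $99/100$. Here $C$ and the implied constant depend only on $m,L,\rho$.
\end{theorem}

We do not treat the further results of~\cite{DKSS21} on small external fields and on families with unbounded $T$.

\subsection{Overview of Techniques}

From~\cite{DKSS21} we keep the central idea: simulating a hypothesis at distance $r$ from $\theta^*$ reveals $\Sigma(\theta^*)$ to accuracy $O(r)$, and this allows $\mu(\theta^*)$ to be estimated to accuracy $O(\sqrt{\eps r}+\eps\log(1/\eps))$. Three changes shorten the proof.

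\paragraph{One loop.}
There is no need to solve either the mean estimation problem or the likelihood problem in each round. We keep a guess $\nu$ for $\mu(\theta^*)$ and a guess $\theta$ for $\theta^*$, and update each once per round. The sum of their errors contracts from any starting point, so no initialization is needed. The update of $\nu$ is, up to normalization, the reweighting step of Dalalyan and Minasyan~\cite{DM22}, which is close to the semidefinite program of Cheng, Diakonikolas and Ge~\cite{CDG19}. We analyze it with the Cauchy--Schwarz inequality, and control the clean samples by truncation as in~\cite{DKP20}. The update of $\theta$ is a step of gradient descent with a robust gradient, in the spirit of~\cite{PSBR20}.

\paragraph{Tails from variances.}
Since $\Sigma=\nabla^2A$, an upper bound on $\Sigma$ throughout a ball around $\theta$ bounds the moment generating function of $T$ under $P_\theta$. This standard principle does not apply directly to Dobrushin's condition, because a perturbation of constant Frobenius norm can raise a row sum by order $\sqrt d$. However, the spectral form of the condition, studied by Hayes~\cite{Hay06} and Wu~\cite{Wu06}, does survive small perturbations in Frobenius norm. It gives a Poincar\'e inequality by a classical contraction argument going back to Dobrushin~\cite{Dob68}, which we include. As in~\cite{GLP18}, that inequality bounds the variance of quadratic forms, and exponential tails follow.

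\paragraph{The lower bound by conditioning.}
After conditioning on a suitable Gaussian observation, the spins are independent, and the variance lower bound follows from orthogonality. This is the Hubbard--Stratonovich transform~\cite{Hub59}. Its use for such lower bounds is known: see~\cite[Section 6.2]{DKY25} for second moments of quadratic polynomials, and~\cite{CGMV26} for variances of low-degree polynomials. Here it replaces both the decoupling argument and the theorem on linear forms.

\subsection{Organization}

Section~\ref{sec:prelim} collects textbook facts. Section~\ref{sec:exp} proves Theorem~\ref{thm:exp}. Section~\ref{sec:ising} verifies Condition~\ref{cond} for Ising models and deduces Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|_2$, $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. For a sequence $a_1,\dots,a_N$ of numbers, vectors or matrices, $\Eh[a]=\frac1N\sum_ka_k$. Operations on sequences are termwise.

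\paragraph{Exponential Families.}
The function $u\mapsto A(\theta+u)-A(\theta)$ is the cumulant generating function of $T(X)$ under $P_\theta$. Differentiating it gives the following.

\begin{fact}\label{fact:cumulant}
We have $\nabla A=\mu$ and $\nabla^2A=\Sigma$. The derivative of $v^T\Sigma(\theta)v$ in direction $u$ is $\E[\ip vZ^2\ip uZ]$, where $Z=T(X)-\mu(\theta)$ and $X\sim P_\theta$.
\end{fact}

\paragraph{Sums of Independent Vectors.}
Let $Z_1,\dots,Z_N$ be independent copies of a mean-zero random vector $Z\in\R^D$ with covariance $\Sigma$ and $\|Z\|_2^2\le R$.

\begin{fact}[{Matrix Bernstein; \cite[Section 1.6.3]{Tro15}}]\label{fact:bernstein}
\[
\E\big\|\Eh[ZZ^T]-\Sigma\big\|_\op\le\sqrt{\frac{2R\|\Sigma\|_\op\log(2D)}{N}}+\frac{2R\log(2D)}{3N}.
\]
\end{fact}

\begin{fact}[{Symmetrization and Contraction; \cite[Lemma 6.3, Theorem 4.12]{LT91}}]\label{fact:contraction}
If $\phi:\R\to\R$ is $\ell$-Lipschitz, $\phi(0)=0$, and $\sigma_1,\dots,\sigma_N$ are independent uniform signs, then
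\[
\E\sup_{\|v\|_2=1}\big|\Eh[\phi(\ip vZ)]-\E[\phi(\ip vZ)]\big|\le4\ell\,\E\big\|\Eh[\sigma Z]\big\|_2\le4\ell\sqrt{R/N}.
\]
\end{fact}

\section{Robust Learning of Exponential Families}\label{sec:exp}

In this section we work under the hypotheses of Theorem~\ref{thm:exp}, with $C$ large enough. Implied constants depend only on $m,L,\rho$. Put $\mu^*=\mu(\theta^*)$ and $\Sigma^*=\Sigma(\theta^*)$.

\subsection{The Algorithm and Its Convergence}

Let $Y_1,\dots,Y_N$ be the values of $T$ on the input points. (An input point outside $\mathcal X$ is first replaced by any point of $\mathcal X$.) Given a vector $\nu$ and a symmetric matrix $S$, the procedure $\textsc{Reweight}(\nu,S)$ finds a feasible $w$ that solves
\begin{equation}\label{eq:sdp}
\text{minimize}\quad\lambda_{\max}\Big(\Eh\big[w\,(Y-\nu)(Y-\nu)^T\big]-S\Big)
\quad\text{over}\quad w\in[0,1]^N,\ \ \Eh[w]\ge1-2\eps,
\end{equation}
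to additive error $\eps$, and returns $\nu+\Eh[w\,(Y-\nu)]$. The program is convex and its feasible set contains the cube $[1-2\eps,1]^N$, so the ellipsoid method finds such a $w$ in polynomial time~\cite{GLS88}.

\begin{framed}
\noindent\textbf{Algorithm 1.} Let $c=m/(3L)$ and $K=\lceil c^{-1}\log(2\sqrt D/\eps)\rceil$. Start from $\theta=\nu=0$, repeat the following $K$ times, and output $\theta$.
\begin{enumerate}
\item By simulating $P_\theta$, compute $\widetilde\mu$ and $S$ with $\|\widetilde\mu-\mu(\theta)\|_2\le\eps$ and $\|S-\Sigma(\theta)\|_\op\le\eps$.
\item Set $\nu\leftarrow\textsc{Reweight}(\nu,S)$.
\item Set $\theta\leftarrow\Pi_\Omega\big(\theta+(\nu-\widetilde\mu)/L\big)$.
\end{enumerate}
\end{framed}

The analysis uses two lemmas, proved in Section~\ref{ssec:lemmas}. The first lists consequences of the covariance upper bound. The second says that Step~2 improves $\nu$.

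\begin{lemma}\label{lem:regular}
For all $\theta,\theta'\in\Omega$ and all unit vectors $v$:
\begin{enumerate}
\item[(a)] $\E_{X\sim P_\theta}\exp\big(\rho\,|\ip v{T(X)-\mu(\theta)}|\big)=O(1)$.
\item[(b)] $\|\Sigma(\theta)-\Sigma(\theta')\|_\op=O(\|\theta-\theta'\|_2)$.
\item[(c)] $\dtv(P_\theta,P_{\theta'})\le\frac12\sqrt L\,\|\theta-\theta'\|_2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Reweighting]\label{lem:reweight}
With probability at least $199/200$ over the input, the following holds simultaneously for all $\nu$ and $S$. Every output $\nu'$ of $\textsc{Reweight}(\nu,S)$ satisfies
\[
\|\nu'-\mu^*\|_2\le6\sqrt\eps\,\|\nu-\mu^*\|_2+\sqrt{12\eps\|S-\Sigma^*\|_\op}+O(\eps\log(1/\eps)).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
In Step~1, take the empirical mean and covariance of $T$ over $O(D^2\eps^{-2}\log(2DK))$ fresh draws from the sampler, with $\gamma=\eps/(12D)$. By Hoeffding's inequality, with probability at least $199/200$, in every round all averages of $T_i$ and $T_iT_j$ are within $\eps/(3D)$ of their expectations under $P_\theta$. Each entry of $\widetilde\mu$ and $S$ then has error at most $\eps/D$, which suffices. Assume this event and that of Lemma~\ref{lem:reweight}.

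Let $r=\|\theta-\theta^*\|_2$ and $s=\|\nu-\mu^*\|_2$ at the start of a round, and let $r',s'$ be the values at its end. Lemma~\ref{lem:regular}(b) gives $\|S-\Sigma^*\|_\op\le\eps+O(r)$. We have $6\sqrt\eps\le0.3$, and $O(\sqrt{\eps r})\le cr+O(\eps)$ by the AM--GM inequality. So Lemma~\ref{lem:reweight} gives
\[
s'\le0.3\,s+cr+O(\eps\log(1/\eps)).
\]
Next, $\mu(\theta)-\mu^*=H(\theta-\theta^*)$, where $H$ is the average of $\Sigma$ along the segment from $\theta^*$ to $\theta$. Thus $mI\preceq H\preceq LI$. Projection onto $\Omega$ does not increase the distance to $\theta^*$, so
\[
r'\le\|(I-H/L)(\theta-\theta^*)\|_2+(s'+\eps)/L\le(1-3c)\,r+s'+\eps .
\]
Combining the two bounds, and using $0.6\le1-c$,
\begin{equation}\label{eq:contract}
r'+s'\le(1-3c)\,r+2s'+\eps\le(1-c)(r+s)+O(\eps\log(1/\eps)).
\end{equation}
Initially $r+s\le2\sqrt D$. After $K$ rounds, $r+s\le\eps+O(\eps\log(1/\eps))/c=O(\eps\log(1/\eps))$.

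Each round takes polynomial time, since $1/\eps\le N$. Both iterates stay in $[-1,1]^D$, and \eqref{eq:contract} absorbs a further error $\eps$ in either update. Hence $\nu$ and the argument of $\Pi_\Omega$ may be rounded to $O(\log(D/\eps))$ bits per entry.
\end{proof}

\subsection{Proofs of the Two Lemmas}\label{ssec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $X\sim P_\theta$ and $Z=T(X)-\mu(\theta)$. For every $u$, the definitions give
\[
\log\E\,e^{\ip uZ}=A(\theta+u)-A(\theta)-\ip u{\mu(\theta)}=\dkl(P_\theta,P_{\theta+u}).
\]
If $\|u\|_2\le\rho$ or $\theta+u\in\Omega$, then $\nabla^2A\preceq LI$ between $\theta$ and $\theta+u$, and Taylor's theorem bounds the middle expression by $L\|u\|_2^2/2$. Taking $u=\pm\rho v$ proves (a). Taking $u=\theta'-\theta$ proves (c), by Pinsker's inequality $\dtv\le\sqrt{\dkl/2}$.

For (b) we argue as in~\cite{DKSS21}. By (a) and H\"older's inequality, $|\E[\ip vZ^2\ip uZ]|=O(1)$ for unit vectors $u,v$. By Fact~\ref{fact:cumulant}, $v^T\Sigma(\cdot)v$ is therefore $O(1)$-Lipschitz on the convex set $\Omega$.
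\end{proof}

For Lemma~\ref{lem:reweight} we need to know that no small part of a clean sample carries much variance.

\begin{claim}\label{clm:clean}
Let $X_1,\dots,X_N\sim P_{\theta^*}$ be independent, and let $Z_k=T(X_k)-\mu^*$. With probability at least $0.997$:
\begin{enumerate}
\item[(i)] $\|\Eh[Z]\|_2\le\eps$ and $\|\Eh[ZZ^T]-\Sigma^*\|_\op\le\eps$.
\item[(ii)] $\Eh[q\ip vZ^2]=O(\eps\log^2(1/\eps))$ for all unit $v$ and all $q\in[0,1]^N$ with $\Eh[q]\le4\eps$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $\tau=(2/\rho)\log(1/\eps)$ and $\phi(t)=\min(t^2,\tau^2)$, which is $2\tau$-Lipschitz. We have $\|Z_k\|_2^2\le4D$, and hence $\E\|\Eh[Z]\|_2\le\sqrt{4D/N}$. Apply Markov's inequality to this bound and to Facts~\ref{fact:bernstein} and~\ref{fact:contraction}. For $C$ large enough, with probability at least $0.997$ we obtain both (i) and
\[
\big|\Eh[\phi(\ip vZ)]-\E[\phi(\ip vZ)]\big|\le\eps\tau\qquad\text{for all unit }v.
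\]
Fix $v$ and write $t=\ip vZ$. Lemma~\ref{lem:regular}(a) gives $\E[t^4]=O(1)$ and $\Pr[|t|>\tau]=O(\eps^2)$. By Cauchy--Schwarz, $\E[t^2-\phi(t)]\le\E[t^2\mathbf 1_{|t|>\tau}]=O(\eps)$. Since $qt^2\le q\tau^2+t^2-\phi(t)$ termwise,
\[
\Eh[qt^2]\le4\eps\tau^2+\Eh[t^2-\phi(t)]\le4\eps\tau^2+\E[t^2-\phi(t)]+\eps+\eps\tau=O(\eps\log^2(1/\eps)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
Independently for each $k$, couple the $k$th input point with $X_k\sim P_{\theta^*}$ so that they differ with probability at most $\eps$. Let $B$ be the set of indices where they differ. Chebyshev's inequality gives $\Pr[|B|>2\eps N]\le1/(\eps N)\le0.001$. Assume that $|B|\le2\eps N$ and that the conclusions of Claim~\ref{clm:clean} hold. The rest of the proof is deterministic.

Put $s=\|\nu-\mu^*\|_2$ and $\beta=\|S-\Sigma^*\|_\op$. For a unit vector $v$, define the clean and observed projections
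\[
a_k=\ip v{T(X_k)-\nu}=\ip v{Z_k}+\ip v{\mu^*-\nu},\qquad b_k=\ip v{Y_k-\nu}.
\]
They agree outside $B$. Expanding the square and using (i),
\[
\big|\Eh[a^2]-v^TSv\big|\le\eps+\beta+2\eps s+s^2\le\kappa,\qquad\text{where }\kappa=2s^2+\beta+2\eps .
\]
This holds for every $v$, so the feasible weights $\mathbf 1_{B^c}$ have value at most $\kappa$ in~\eqref{eq:sdp}. The computed weights $w$ then have value at most $\kappa+\eps$, and so
\begin{equation}\label{eq:second}
\Eh[wb^2-a^2]\le2\kappa+\eps .
\end{equation}

Let $p=w\mathbf 1_B$ be the weight given to outliers, and let $q=1-w\mathbf 1_{B^c}$ be the weight lost by clean points. Then $\Eh[p]\le2\eps$ and $\Eh[q]=\Eh[1-w]+\Eh[p]\le4\eps$. Checking $k\in B$ and $k\notin B$ separately shows that
\[
wb-a=pb-qa\qquad\text{and}\qquad wb^2-a^2=pb^2-qa^2 .
\]
By (ii), $\Eh[qa^2]\le2\Eh[q\ip vZ^2]+8\eps s^2\le s^2+O(\eps\log^2(1/\eps))$. Adding twice this bound to~\eqref{eq:second} gives
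\[
\Eh[pb^2+qa^2]\le6s^2+2\beta+O(\eps\log^2(1/\eps)).
\]
Hence, by Cauchy--Schwarz,
\[
\big(\Eh[pb-qa]\big)^2\le\Eh[p+q]\;\Eh[pb^2+qa^2]\le36\eps s^2+12\eps\beta+O(\eps^2\log^2(1/\eps)).
\]
Finally, $\ip v{\nu'-\mu^*}=\ip v{\nu-\mu^*}+\Eh[wb]=\Eh[pb-qa]+\ip v{\Eh[Z]}$. The last term is at most $\eps$ by (i). Taking the supremum over $v$ proves the lemma.
\end{proof}

\section{Robust Learning of Zero-Field Ising Models}\label{sec:ising}

Let $D=\binom d2$ and $T(x)=(x_ix_j)_{i<j}$. We identify $u\in\R^D$ with the symmetric zero-diagonal matrix that has the same entries above the diagonal. The norm $\|u\|_2$ always refers to the vector, so $\|u\|_F=\sqrt2\|u\|_2$. Since $\frac12x^T\theta x=\ip\theta{T(x)}$, the zero-field Ising models form the exponential family of $T$. We now verify Condition~\ref{cond} for $\Omega_\eta$, beginning with the lower bound.

\begin{lemma}\label{lem:lower}
If $\theta\in\Omega_\eta$, then $\Sigma(\theta)\succeq e^{-12}I$.
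\end{lemma}

\begin{proof}
The matrix $J=I+\theta$ is diagonally dominant, hence positive semidefinite. Let $X\sim P_\theta$, let $G\sim\mathcal N(0,I_d)$ be independent of $X$, and put $W=J^{1/2}X+G$. Since $x^TJx=x^T\theta x+d$ on the cube,
\[
\Pr[X=x\mid W]\;\propto\;\exp\Big(\tfrac12x^T\theta x-\tfrac12\|W-J^{1/2}x\|_2^2\Big)\;\propto\;e^{\ip hx},\qquad\text{where }h=J^{1/2}W .
\]
So the spins are independent given $W$, and $\var[X_i\mid W]=\cosh^{-2}(h_i)\ge e^{-2|h_i|}$. In the sum $h_i=(JX)_i+(J^{1/2}G)_i$, the first term has absolute value at most $2$, and the second is a centered Gaussian of variance $J_{ii}=1$. Thus $\E|h_i|\le3$.

Let $\xi_i=X_i-\E[X_i\mid W]$ and $v\in\R^D$. Given $W$, the variable $\ip v{T(X)}$ equals $\sum_{i<j}v_{ij}\xi_i\xi_j$ plus an affine function of $\xi$, and the functions $1$, $\xi_i$ and $\xi_i\xi_j$ ($i<j$) are pairwise orthogonal. By the law of total variance and Jensen's inequality,
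\[
\var[\ip v{T(X)}]\ge\E\,\var[\ip v{T(X)}\mid W]\ge\sum_{i<j}v_{ij}^2\,\E\,e^{-2|h_i|-2|h_j|}\ge e^{-12}\|v\|_2^2 .\qedhere
\]
\end{proof}

The upper bound and the sampler both come from the Glauber dynamics, which at each step resamples a uniformly random spin given the others. Let $x^{i\pm}$ be $x$ with its $i$th coordinate set to $\pm1$, and let $\partial_if(x)=\frac12(f(x^{i+})-f(x^{i-}))$. Write $|\theta|$ for the matrix with entries $|\theta_{ij}|$. The next lemma is known~\cite{Hay06,Wu06}, and we give its short proof.

\begin{lemma}\label{lem:glauber}
Suppose that $\big\||\theta|\big\|_\op\le1-\lambda$ with $\lambda>0$, and let $X\sim P_\theta$.
\begin{enumerate}
\item[(a)] $\var[f(X)]\le\lambda^{-1}\sum_i\E[(\partial_if(X))^2]$ for every $f:\{\pm1\}^d\to\R$.
\item[(b)] After $t$ steps from any state, the Glauber dynamics is within total variation distance $d(1-\lambda/d)^t$ of $P_\theta$.
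\end{enumerate}
\end{lemma}

\begin{proof}
The conditional expectation of $f$ given all spins but the $i$th is
\[
E_if(x)=\pi_i(x)f(x^{i+})+(1-\pi_i(x))f(x^{i-}),\qquad\pi_i(x)=\tfrac12\big(1+\tanh((\theta x)_i)\big).
\]
The transition operator of the dynamics is $Q=\frac1d\sum_iE_i$. Define $\delta(f)\in\R^d$ by $\delta_j(f)=\max_x|\partial_jf(x)|$. Clearly $\delta_j(E_jf)=0$. For $i\ne j$, flipping $x_j$ changes each of $f(x^{i\pm})$ by at most $2\delta_j(f)$, and changes $\pi_i(x)$ by at most $|\theta_{ij}|$. Hence $\delta_j(E_if)\le\delta_j(f)+|\theta_{ij}|\,\delta_i(f)$. Averaging over $i$ gives $\delta(Qf)\le(1-\frac1d)\delta(f)+\frac1d|\theta|\,\delta(f)$ entrywise, so
\begin{equation}\label{eq:osc}
\|\delta(Qf)\|_2\le(1-\lambda/d)\,\|\delta(f)\|_2 .
\end{equation}

(a) Each $E_i$ is an orthogonal projection in $L^2(P_\theta)$, so $Q$ is self-adjoint. A nonconstant eigenfunction of $Q$ has $\delta\ne0$, so its eigenvalue is at most $1-\lambda/d$ by~\eqref{eq:osc}. Expanding $f$ in an orthonormal eigenbasis that contains the constant function gives
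\[
\lambda\var[f]\le d\,\E[f\,(f-Qf)]=\sum_i\E[(f-E_if)^2]=\sum_i\E[4\pi_i(1-\pi_i)(\partial_if)^2]\le\sum_i\E[(\partial_if)^2].
\]

(b) If $f$ is the indicator of an event, then $\|\delta(f)\|_2\le\sqrt d/2$. By~\eqref{eq:osc}, any two values of $Q^tf$ differ by at most $2\sum_j\delta_j(Q^tf)\le d(1-\lambda/d)^t$. The mean of $Q^tf$ under $P_\theta$ is $\E[f]$, so every value of $Q^tf$ is within this distance of $\E[f]$.
\end{proof}

\begin{lemma}\label{lem:upper}
If $\theta\in\Omega_\eta$ and $\|u\|_2\le\eta/3$, then $\Sigma(\theta+u)\preceq8\eta^{-2}I$.
\end{lemma}

\begin{proof}
The spectral norm of a symmetric nonnegative matrix is monotone in the entries and is at most the largest row sum. Therefore
\[
\big\||\theta+u|\big\|_\op\le\big\||\theta|\big\|_\op+\|u\|_F\le1-\eta+\sqrt2\,\eta/3\le1-\eta/2 .
\]
Let $X\sim P_{\theta+u}$, and note that $\E[X]=0$ by the symmetry $x\mapsto-x$. Apply Lemma~\ref{lem:glauber}(a) with $\lambda=\eta/2$, first to $\ip v{T(x)}$ and then to each of its derivatives $\sum_jv_{ij}x_j$:
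\[
\var[\ip v{T(X)}]\le\frac2\eta\sum_i\var\Big[\sum_jv_{ij}X_j\Big]\le\frac4{\eta^2}\sum_{i,j}v_{ij}^2=\frac8{\eta^2}\|v\|_2^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\Omega_\eta\subseteq[-1,1]^D$ is closed, convex and contains $0$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} give the first two parts of Condition~\ref{cond}, with $m=e^{-12}$, $L=8/\eta^2$ and $\rho=\eta/3$. Lemma~\ref{lem:glauber}(b) with $\lambda=\eta$ gives the third. With auxiliary variables $z_{ij}$, the set $\Omega_\eta$ is described by the $O(d^2)$ linear constraints $-z_{ij}\le\theta_{ij}\le z_{ij}$ and $\sum_jz_{ij}\le1-\eta$. Projection onto it is thus a convex quadratic program, which is solvable in polynomial time~\cite{KTK80}.

Theorem~\ref{thm:exp} now gives $\widehat\theta\in\Omega_\eta$ with $\|\widehat\theta-\theta^*\|_F=O_\eta(\eps\log(1/\eps))$, with probability at least $99/100$, from $N=O_\eta(d^2\log d/\eps^2)$ samples. By Lemma~\ref{lem:regular}(c),
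\[
\dtv(P_{\widehat\theta},P_{\theta^*})\le\tfrac12\sqrt L\,\|\widehat\theta-\theta^*\|_2=\|\widehat\theta-\theta^*\|_F/\eta .\qedhere
\]
\end{proof}

\end{document}
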